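# Understanding removable and essential bottlenecks on graphs via topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Negatively curved edges have been identified as a source of over-squashing in graph neural networks, and many methods rewire the input graph to raise its curvature. We ask how far this can go when the rewiring preserves locality but may be arbitrarily dense. We show that there is a topological obstruction: the number $\beta$ of independent long cycles per node. Our tools are two inequalities between Ollivier curvature and the first Betti number, valid without any degree bound. The first is sharp and caps the curvature attainable by local rewiring at $-2+3/(1+\beta)$. The second keeps it away from zero whenever $\beta>0$. We also construct rewirings that nearly match these bounds on standard families. Planar graphs and products of expanders can be made almost non-negatively curved. On locally tree-like $d$-regular graphs, the best local rewiring only raises the curvature from $-2+4/d$ to $-2+(6+o(1))/d$.

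## 1 Introduction

A message passing network compresses information from a growing receptive field into vectors of fixed size. The resulting loss is known as *over-squashing* (Alon & Yahav, 2021). Topping et al. (2022) related it to geometry. They introduced the Balanced Forman curvature and showed, under side conditions, that an edge of curvature close to $-2$ forces small Jacobians. They then proposed Stochastic Discrete Ricci Flow (SDRF), which adds short cycles around the most negative edge. Later methods use other curvatures (Nguyen et al., 2023) or make locality an explicit requirement (Barbero et al., 2024).

This programme presumes that local surgery can remove negative curvature. However, an added edge may itself be negatively curved, and it raises the degrees around it. Negative curvature might therefore only be moved around. To decide this, one has to control all local rewirings at once, including those that create cliques and hubs.

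Existing results mostly concern the *sign* of the curvature. Bounded-degree graphs of non-negative Ollivier curvature are not expanders (Salez, 2022) and have polynomial growth (Brena et al., 2026, for transitive graphs; arXiv:2612.08697 in general). Hehl & Münch (2025) bound the first Betti number by half the minimum degree under non-negative curvature. They also bound it by the number of edges meeting a non-empty set outside which the curvature is non-negative. None of this prevents denser and denser rewirings from pushing the curvature towards zero. For that question one needs estimates on the *size* of the curvature that are independent of the degrees.

**Contributions and Outline.** We give such estimates, to our knowledge for the first time. In Section 2 we define local rewiring and recall the invariant it preserves. In Section 3 we prove a sharp inequality of Gauss–Bonnet type (Theorem 2), and show that almost non-negatively curved graphs have few independent long cycles per node (Theorem 4). In Section 4 we construct two rewirings and bound the optimal curvature from both sides (Theorem 7). All proofs are in the Appendix.

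## 2 Analysis of local rewiring

### 2.1 Preliminaries

Graphs $G=(V,E)$ are finite, simple, unweighted and connected, with $n\ge2$ nodes. We write $d_i$ for degrees, $d_G$ for distance, and $B_r(i)$, $S_r(i)$ for balls and spheres. Let $P$ be the simple random walk matrix and $Q=(I+P)/2$. For an edge $i\sim j$ put

$$w_{ij}:=\frac1{d_i}+\frac1{d_j},\qquad\text{so that}\qquad\sum_{ij\in E}w_{ij}=n.$$

**Curvatures.** We use the Ollivier (2009) curvature in the normalization of Lin et al. (2011). By Bourne et al. (2018), it equals

$$\kappa(i,j)=2\big(1-W_1(Q(i,\cdot),Q(j,\cdot))\big)\ge-2,\tag{1}$$

where $W_1$ is the transportation distance. The Balanced Forman curvature is zero if $\min\{d_i,d_j\}=1$. For $2\le d_i\le d_j$ it is

$$\mathrm{Ric}(i,j)=2w_{ij}-2+\Big(\frac1{d_i}+\frac2{d_j}\Big)|\sharp_\Delta|+\frac{|\sharp^i_\square|+|\sharp^j_\square|}{\gamma_{\max}\,d_j}.\tag{2}$$

Here $\sharp_\Delta$ is the set of common neighbors. The set $\sharp_\square^i$ consists of the neighbors of $i$, other than $j$, on a chordless 4-cycle through the edge, and similarly for $\sharp_\square^j$. The number $\gamma_{\max}$ is the largest number of these cycles through one such neighbor. The last term is zero if there are none.

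Topping et al. (2022, Theorem 2) proved that $\mathrm{Ric}\le\kappa$. We state obstructions for $\kappa$ and constructions for $\mathrm{Ric}$, so each result applies to both.

### 2.2 The rewiring problem

**Definition 1 (Local rewiring).** A graph $G'=(V,E')$ is an *$(r,s)$-rewiring* of $G$ if $d_G(i,j)\le r$ for every $ij\in E'$ and $d_{G'}(i,j)\le s$ for every $ij\in E$.

The number of edits is unrestricted. For example, $k$ rounds of SDRF edge additions, each applied to any number of edges in parallel, give a $(3^k,1)$-rewiring. The second condition prevents deletions from separating former neighbors.

**Long cycles.** A *form* is a function on oriented edges with $\omega(i,j)=-\omega(j,i)$, and $\|\omega\|^2=\sum_{ij\in E}\omega(i,j)^2$. Let $Z_L$ be the space of forms that sum to zero on every cycle of length at most $L$, or equivalently on every closed walk of length at most $L$. It contains the $(n-1)$-dimensional space of gradients $\nabla f(i,j)=f(j)-f(i)$.

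**Definition 2 (Betti number at scale $L$).** We set $b_L(G):=\dim Z_L-(n-1)$.

This is the first Betti number of $G$ after all cycles of length at most $L$ are filled in. The next lemma is a quantitative form of Proposition 2.1 of Elek (2007).

**Lemma 1.** *If $G'$ is an $(r,s)$-rewiring of $G$, then $b_L(G')\ge b_{L'}(G)$, where $L'=\max\{rL,\,rs+1\}$.*

## 3 Graph curvature and long cycles

Rewiring can create any number of short cycles, but by Lemma 1 it cannot destroy long ones. We now show that long cycles force negative curvature.

**Theorem 2.** *Every graph satisfies*

$$n-1+b_5(G)\le\sum_{ij\in E}\frac{3w_{ij}}{2+\kappa(i,j)+w_{ij}}.\tag{3}$$

*In particular, $\min\kappa\le-2+3n/(n-1+b_5(G))$.*

Equality holds in (3) for graphs of girth at least six, where $\kappa=2w-2$. It also holds for complete graphs, where $\kappa=n/(n-1)$. Earlier Gauss–Bonnet formulas (Bai et al., 2020; Xia, 2026) compare total curvature with the numbers of nodes and edges, and rewiring changes the latter freely. Our proof uses the trace identity behind Foster's theorem on effective resistances, which also underlies the resistance curvature of Devriendt & Lambiotte (2022).

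**Conservation of bottlenecks.** The Jacobian bound of Topping et al. (2022, Theorem 4) concerns edges with $\mathrm{Ric}\le-2+\delta$. We can count how many such edges every rewiring must contain.

**Corollary 3.** *Suppose $G$ has at most $N$ cycles of length at most $\max\{5r,rs+1\}$. For every $\delta>0$, every $(r,s)$-rewiring of $G$ has at least $|E|-N-3n/\delta$ edges with $\mathrm{Ric}\le\kappa\le-2+\delta$.*

Consider a random $d$-regular graph. Almost all of its edges have curvature $-2+4/d$. After any local rewiring, at least $(0.9-o(1))|E|$ edges have curvature at most $-2+60/d$. The expected number of cycles of length at most $L=O(\log n)$ is $O((d-1)^L)$, so this remains true with high probability for $s\le4$ and $r\le0.19\log_{d-1}n$. New edges may then span almost a fifth of the diameter.

**Almost non-negative curvature.** Theorem 2 forces negative curvature only when $b_5$ exceeds about $n/2$, so it just misses cubic graphs. The next result covers every positive density of long cycles.

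**Theorem 4.** *There is a universal constant $C$ with the following property. If $0\le\varepsilon\le1$, $L\ge5$, and $\kappa\ge-\varepsilon$ on every edge of $G$, then*

$$b_L(G)\le Cn\big(\varepsilon^{1/4}+L^{-1/2}\big).\tag{4}$$

*If $G$ is regular, then $b_L(G)\le Cn(\varepsilon+L^{-1/2})$.*

The linear dependence on $\varepsilon$ is optimal. The Cartesian product of $K_m$ with a cubic graph of girth greater than $L$ has $\min\kappa=-2/(m+2)$ and $b_L\ge n/(2m)$.

The Riemannian model for (4) is Gromov's bound on the $\ell^2$-Betti numbers of an aspherical manifold by its volume under a lower Ricci bound (see Sauer, 2009). There the constant depends on the dimension, whose counterpart on graphs is the degree.

Brena et al. (2026), using work of Brena and Bruè, showed that only virtually abelian groups have non-negatively curved Cayley graphs. Our inequalities give a gap that is uniform over generating sets.

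**Corollary 5.** *Let $\Gamma$ be a finitely presented, residually finite group with first $\ell^2$-Betti number $\beta>0$. For every finite generating set, the Cayley graph of $\Gamma$ has an edge with*

$$\kappa\le\min\Big\{\frac3{1+\beta}-2,\ -\min\{1,\beta/C\}\Big\}.$$

For example, every Cayley graph of the free group of rank two has an edge with $\kappa\le-1/2$.

## 4 Optimal curvature-based rewiring

A *family* $\mathcal G=(G_k)$ is a sequence of graphs with uniformly bounded degrees and sizes $n_k\to\infty$. A *local rewiring* of $\mathcal G$ is a sequence of $(r,s)$-rewirings $G_k'$, with $r,s$ arbitrary but independent of $k$. The best attainable curvature is

$$\kappa^*(\mathcal G):=\sup_{(G_k')}\ \liminf_{k\to\infty}\ \min_{E(G_k')}\kappa,$$

and $\mathrm{Ric}^*(\mathcal G)$ is defined likewise. Following Elek (2007), with an upper limit in place of his lower limit, the *cycle density* is

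$$\beta(\mathcal G):=\lim_{L\to\infty}\limsup_{k\to\infty}\ b_L(G_k)/n_k.$$

**Rewiring through coarsening.** Our constructions pool nodes into large pieces and then connect the pieces sparsely.

**Definition 3 (Coarsening cost).** An *$(\eta,M,R)$-coarsening* of $G$ is a partition of $V$ into pieces of at least $M$ nodes, together with an oriented simple graph $B$ on the pieces, such that:

1. nodes in equal or $B$-adjacent pieces are within distance $R$ in $G$;
2. adjacent nodes of $G$ lie in pieces within undirected distance $R$ in $B$;
3. each piece $S$ has out-degree at most $\eta|S|$.

The *coarsening cost* $c(\mathcal G)$ is the infimum of all $\eta>0$ with the following property: for every $M$ there is an $R$ such that all but finitely many $G_k$ have an $(\eta,M,R)$-coarsening.

The quantity $1+c$ is a worst-region version of Elek's combinatorial cost, itself a finite analogue of the cost studied by Gaboriau (2000). Keeping a path through each piece and one edge per arc gives a rewiring with at most $(1+\eta)n$ edges. Hence $\beta\le c$ by Lemma 1.

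**Proposition 6.** *Every family satisfies $\mathrm{Ric}^*\ge-2+3/(3+c)$ and $\mathrm{Ric}^*\ge-50c$.*

The first bound comes from covering the graph with overlapping cliques, which uses the triangle term of (2). The second comes from joining disjoint cliques by matchings, which uses the 4-cycle term. Together with Section 3, this gives our main result.

**Theorem 7.** *With $C$ as in Theorem 4, every family satisfies*

$$\frac3{3+c}\le2+\mathrm{Ric}^*\le2+\kappa^*\le\frac3{1+\beta}$$

*and*

$$-50c\le\mathrm{Ric}^*\le\kappa^*\le-\min\{1,(\beta/C)^4\}.$$

In particular, **among families with $\beta=c$, local rewiring can make the curvature almost non-negative if and only if $\beta=0$.** For these families, $3/(2+\kappa^*)$ also determines $\beta$ up to an additive error of $2$.

**Which bottlenecks are removable?** The equality $\beta=c$ holds in the following cases.

**Corollary 8.**

*(i) If the graphs of $\mathcal G$ exclude a fixed minor, for example if they are planar, then $\beta=c=0$ and $\mathrm{Ric}^*=\kappa^*=0$.*

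*(ii) The same holds for the Cartesian products $(G_k\,\square\,H_k)$ of any two families.*

*(iii) If the graphs are $d$-regular, with $d\ge3$ and $o(n_k)$ cycles of each fixed length, then $\beta=c=d/2-1$. Moreover $\kappa^*<0$ and*

$$\frac6{d+4}\le2+\mathrm{Ric}^*\le2+\kappa^*\le\frac6d.$$

Neither the initial curvature nor expansion decides removability. A finite tree with internal degree $d$ has the same minimum curvature as a $d$-regular graph of large girth, yet only the tree can be flattened. A product of two cubic expanders is a 6-regular expander, and it can be rewired to curvature at least $-\varepsilon$ for any $\varepsilon>0$. Random 6-regular graphs have $\kappa^*\le-1$.

## 5 Conclusion

Long cycles make negative curvature essential: local rewiring cannot remove it, however many edges are added. When the graph has sparse coarsenings, negative curvature is almost entirely removable. On locally tree-like graphs of large degree, the best local method increases the distance of the curvature from $-2$ by a factor of asymptotically $3/2$.

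**Limitations and future directions.** We do not know whether (4) holds with $\varepsilon$ in place of $\varepsilon^{1/4}$ for irregular graphs. Theorem 7 leaves the case $\beta=0<c$ undecided. Our obstructions do not cover global edits, such as a virtual node or a sequence of SDRF steps whose range grows too large. They also do not cover edge weights. Finally, our conclusions concern curvature. Turning them into Jacobian bounds through Topping et al. (2022, Theorem 4) requires that theorem's side conditions on the degrees and on $\gamma_{\max}$.

## Appendix

Appendix A proves Lemma 1. Appendix B analyzes forms near a single edge. Appendices C and D prove the results of Sections 3 and 4.

We write $\operatorname{div}\omega(i)=d_i^{-1}\sum_{j\sim i}\omega(i,j)$. For any space $W$ of forms, taking the trace of the orthogonal projection onto $W$ gives

$$\dim W=\sum_{ij\in E}\max\{\omega(i,j)^2:\omega\in W,\ \|\omega\|\le1\}.\tag{5}$$

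## A Proofs of results in Section 2

*Proof of Lemma 1.* Choose a $G$-geodesic for each edge of $G'$. Given $\omega\in Z_{L'}(G)$, define a form $\omega'$ on $G'$ by summing $\omega$ along these geodesics. A closed $G'$-walk of length at most $L$ becomes a closed $G$-walk of length at most $rL$. Hence $\omega'\in Z_L(G')$.

Suppose $\omega'=0$ and $ij\in E$. A $G'$-path of length at most $s$ from $i$ to $j$ becomes a $G$-walk of length at most $rs$ on which $\omega$ sums to zero. Closing this walk with the edge $ij$ shows that $\omega(i,j)=0$. So $\omega\mapsto\omega'$ is injective. ∎

## B Analysis of forms near an edge

**Lemma 9.** *Let $i\sim j$. Suppose $p:B_1(i)\to\mathbb R$ and $q:B_1(j)\to\mathbb R$ satisfy $p(i)=q(j)=1$ and*

$$p(x)+q(y)\ge3-d_G(x,y)\quad\text{for all }x\in B_1(i),\ y\in B_1(j).\tag{6}$$

*Then $2+\kappa(i,j)\le Pp(i)+Pq(j)$. In particular, if $\omega\in Z_5$ and $\|\omega\|_\infty=\omega(i,j)=1$, then*

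$$\kappa(i,j)\le\operatorname{div}\omega(i)-\operatorname{div}\omega(j).\tag{7}$$

*Proof.* Integrating (6) against an optimal coupling gives $W_1\ge2-(Pp(i)+Pq(j))/2$. The first claim follows from (1).

For (7), take $p(x)=1+\omega(i,x)$ and $q(y)=1-\omega(j,y)$, with $\omega(v,v):=0$. Condition (6) becomes $\omega(x,i)+\omega(i,j)+\omega(j,y)\le d_G(x,y)$. This is trivial at distance three. At smaller distance, the left side equals the sum of $\omega$ along a geodesic, because $\omega\in Z_5$. ∎

**Lemma 10.** *For $\omega\in Z_5$ and $i\sim j$, we have $(2+\kappa(i,j)+w_{ij})\,\omega(i,j)^2\le3w_{ij}\|\omega\|^2$.*

*Proof.* Normalize $\omega(i,j)=1$ and write $w=w_{ij}$. Let $T=\sharp_\Delta$, $X=S_1(i)\setminus B_1(j)$ and $Y=S_1(j)\setminus B_1(i)$. For $v\in X\cup Y$ put

$$e_v=\tfrac12\sum_{z\sim v,\ z\notin\{i,j\}}\omega(v,z)^2.$$

Set $p(i)=q(j)=1$ and $p(j)=q(i)=2$. For $x\in X$, $y\in Y$ and $z\in T$, set

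$$p(x)=3wd_i\big(\omega(i,x)^2+e_x\big),\qquad p(z)=1+wd_i\,\omega(i,z)^2,$$

$$q(y)=3wd_j\big(\omega(y,j)^2+e_y\big),\qquad q(z)=1+wd_j\,\omega(z,j)^2.$$

We check (6) using the Cauchy–Schwarz inequality $\sum c_kg_k^2\ge(\sum g_k)^2/\sum c_k^{-1}$. The values $g_k$ of $\omega$ along any path of length at most four from $i$ to $j$ sum to $1$.

- If $x$ or $y$ belongs to $\{i,j\}$, then (6) is immediate, since $p,q\ge0$ everywhere and $p,q\ge1$ on $T$. The same holds for distinct $x,y\in T$, for pairs at distance two with a node in $T$, and for pairs at distance three.
- If $x=y=z\in T$, then $p(z)+q(z)=2+w(d_ig_1^2+d_jg_2^2)\ge3$.
- If $z\in T$ is adjacent to $y\in Y$, then
$$q(y)\ge3wd_j\big(\omega(y,j)^2+\tfrac12\omega(z,y)^2\big)\ge wd_j\,\omega(z,j)^2=q(z)-1.$$
Hence $p(z)+q(y)\ge2$. Adjacent pairs in $X\times T$ are symmetric.
- If $x\in X$ and $y\in Y$ are adjacent, then, since $2/(d_i+d_j)\le w/2$,
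$$p(x)+q(y)\ge3w\Big(d_ig_1^2+\frac{d_i+d_j}2g_2^2+d_jg_3^2\Big)\ge\frac{3w}{w+2/(d_i+d_j)}\ge2.$$
- If $x\in X$ and $y\in Y$ are at distance two, their common neighbor is neither $i$ nor $j$. Hence
$$p(x)+q(y)\ge3w\Big(d_ig_1^2+\frac{d_i}2g_2^2+\frac{d_j}2g_3^2+d_jg_4^2\Big)\ge1.$$

We now bound $Pp(i)+Pq(j)$. The values $p(j)$ and $q(i)$ contribute $2w$. A node $z\in T$ contributes $w(1+E_z)\le3wE_z$, where $E_z=\omega(i,z)^2+\omega(z,j)^2\ge1/2$. After adding the contributions of $X$ and $Y$, the squared value of $\omega$ on each edge other than $ij$ has total coefficient at most $3w$. Lemma 9 gives $2+\kappa(i,j)\le2w+3w(\|\omega\|^2-1)$, as required. ∎

## C Proofs of results in Section 3

*Proof of Theorem 2.* Apply (5) to $Z_5$ and use Lemma 10. The last statement follows from $\sum w_{ij}=n$. ∎

*Proof of Corollary 3.* Lemma 1 gives $\dim Z_5(G')\ge|E|-N$. In (5), the edges of $G'$ with $2+\kappa>\delta$ contribute at most $3n/\delta$ in total, by Lemma 10. Every other edge contributes at most one. ∎

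**Setup for Theorem 4.** Assume $\kappa\ge-\varepsilon$. Theorem 2 gives $b_L\le b_5\le3n$, so we may assume $\varepsilon\le1/24$ and $L\ge17$. The symbol $\lesssim$ hides universal constants.

Let $\mathcal H=\{\omega\in Z_L:\operatorname{div}\omega=0\}$, the orthogonal complement of the gradients in $Z_L$. By (5),

$$b_L=\sum_{ij\in E}u_{ij}^2,\qquad u_{ij}:=\max\{|\omega(i,j)|:\omega\in\mathcal H,\ \|\omega\|\le1\}.$$

We first bound $u_{ij}$ uniformly, which will suffice at nodes of low degree. Following edges of maximal gradient is an idea from Jost et al. (2019) and Hehl & Münch (2025).

**Lemma 11.** *Every edge satisfies $u_{ij}^2\le64\sqrt\varepsilon+1/L$.*

*Proof.* Let $\omega\in\mathcal H$ have $\|\omega\|_\infty=1$. Call an oriented edge *tight* if $\omega=1$ on it. A directed cycle of tight edges must be longer than $L$. If one exists, then $\|\omega\|^2>L$ and we are done.

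Otherwise, let $\ell(v)$ be the length of the longest tight path ending at $v$. Then $\nabla\ell\ge1$ on tight edges. So for small $a>0$, the form $\omega'=\omega+a(\omega-\nabla\ell)\in Z_5$ has $\|\omega'\|_\infty\le1$. On a longest tight path $v_0,\dots,v_k$ we have $\ell(v_m)=m$, and hence $\omega'=1$. Summing (7) along this path gives

$$\sum_{m<k}\kappa(v_m,v_{m+1})\le a\big(\operatorname{div}\nabla\ell(v_k)-\operatorname{div}\nabla\ell(v_0)\big)<0.$$

The last inequality holds because $\ell$ is maximal at $v_k$, minimal at $v_0$, and $\ell(v_1)>\ell(v_0)$.

Thus some tight edge $(i,j)$ has $-\varepsilon\le\kappa(i,j)<0$. The transportation problem in (1) has integer costs and marginals in $\mathbb Z/(2d_id_j)$. By integrality, $\kappa(i,j)\in\mathbb Z/(d_id_j)$, so $d_id_j\ge1/\varepsilon$. After replacing $(\omega,i,j)$ by $(-\omega,j,i)$ if necessary, we have $d_i\ge\varepsilon^{-1/2}$.

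Let $A$ be the set of neighbors of $i$ all of whose incident edges have $|\omega|\le1/4$. It contains neither $i$ nor $j$. It contains no neighbor of $j$, since $\omega$ sums to zero on triangles. Applying (7) to $\omega-\frac12\nabla\mathbf 1_A$ gives $-\varepsilon\le-|A|/(2d_i)$, so $|A|\le d_i/2$.

At least $d_i/2$ nodes therefore meet an edge with $|\omega|>1/4$. There are at least $d_i/4$ such edges, and $\|\omega\|^2\ge d_i/64\ge1/(64\sqrt\varepsilon)$. ∎

**Random walks from the endpoints of an edge.** At nodes of high degree we control harmonic gradients by the difference of two random walk laws, in the spirit of Benjamini et al. (2015). Put

$$t=\Big\lfloor\min\Big\{\frac1{4\varepsilon},\frac{L-5}2\Big\}\Big\rfloor\ge6,\qquad c_k=\frac{2^{-k}}{1-2^{-t}},\qquad N=\sum_{k=1}^tc_kQ^{t-k}.$$

The $c_k$ sum to one. Since $P=2Q-I$, telescoping gives

$$PN=\frac{Q^t-2^{-t}I}{1-2^{-t}}.\tag{8}$$

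For $i\sim j$ define the signed measures $\tau_{ij}=P(j,\cdot)-P(i,\cdot)$ and $\sigma_{ij}=\tau_{ij}N$. For a signed measure $\tau$ of total mass zero, let $\|\tau\|_*=\max\{\tau f:\|\nabla f\|\le1\}$. The norm $\|\cdot\|_2$ uses counting measure on $V$.

Fix $D>0$ and let $U=\{i:d_i\ge D\}$. Call an edge *high* if both endpoints lie in $U$, and *low* otherwise. The next lemma does not use curvature.

**Lemma 12.** *We have $\sum_{ij\in E}\|\sigma_{ij}\|_2^2\le4n/t$ and $\sum_{ij\text{ high}}\|\tau_{ij}\|_*^2\le2n/D$.*

*Proof.* The matrix $Q$ is self-adjoint for $\langle f,g\rangle_d=\sum_id_if(i)g(i)$ and has spectrum in $[0,1]$. Also $\|\nabla f\|^2=2\langle f,(I-Q)f\rangle_d$. Hence $\|\nabla Q^mf\|^2\le2\|f\|_d^2/(m+1)$. By convexity, $k(t-k+1)\ge t$ and $\sum kc_k\le2$,

$$\|\nabla Nf\|^2\le\sum_k\frac{2c_k}{t-k+1}\|f\|_d^2\le\frac4t\|f\|_d^2.$$

The first sum in the lemma equals $\sum_v\|\nabla NP\mathbf 1_v\|^2$. The first claim follows because $\sum_v\|P\mathbf 1_v\|_d^2=\sum_v\sum_{i\sim v}1/d_i=n$.

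For the second claim, consider the possibly disconnected subgraph formed by the edges meeting $U$. Let $d'$ be its degrees and $P'$ its walk matrix. The rows of $P$ and $P'$ agree on $U$. Choose eigenfunctions $f_k$ of $P'$, with eigenvalues $\lambda_k\ne1$, whose gradients form an orthonormal basis of the gradients on this subgraph.

Deleting edges can only increase $\|\cdot\|_*$. So for a high edge, $\|\tau_{ij}\|_*^2\le\sum_k\lambda_k^2\,\nabla f_k(i,j)^2$. Summing over high edges gives at most

$$\operatorname{tr}(P'^2)=\sum_{ij}\frac2{d_i'd_j'}\le\frac2D\sum_{ij}\Big(\frac1{d_i'}+\frac1{d_j'}\Big)\le\frac{2n}D.$$

These sums run over the edges of the subgraph, each of which has an endpoint with $d'\ge D$. ∎

For $\omega\in\mathcal H$ with $\|\omega\|\le1$, let $m(i)$ be a median of the values $\omega(i,j)$ over $j\sim i$. Put

$$a(i)=\frac1{d_i}\sum_{j\sim i}|\omega(i,j)|,\qquad g(i)=\Big(\sum_{j\sim i}\omega(i,j)^2\Big)^{1/2}.$$

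Then $\sum_ig(i)^2\le2$ and $a(i)^2\le g(i)^2/d_i$.

The following lemma is the main step. It rests on the observation that a transport plan of cost close to one cannot move half of the mass by distance three.

**Lemma 13.** *For every $i\sim j$,*

$$|\omega(i,j)-m(i)|\le10\,a(j)+\zeta_{ij},\qquad\zeta_{ij}:=20\big(\|\sigma_{ij}\|_2+\|\tau_{ij}\|_*\big).$$

*Proof.* Drop the subscripts on $\sigma$ and $\tau$. By symmetry, assume $A:=\omega(i,j)-m(i)\ge0$. Since $L\ge2(t+2)+1$, integrating along a breadth-first tree gives a function $h$ with $h(i)=0$ and $\nabla h=\omega$ on all edges inside $B_{t+2}(i)$.

Let $F$ be $h$ truncated to the interval $[m(i),h(j)]$, extended arbitrarily outside the ball. Inside the ball, $|\nabla F|\le|\omega|$ and $F$ oscillates by at most $A$.

*One step.* At least half of the neighbors of $i$ have $F=m(i)$, so $PF(i)\le h(j)-A/2$. Also $PF(j)\ge h(j)-a(j)$. Hence

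$$\tau F\ge A/2-a(j).\tag{9}$$

*From one step to many.* Write $I-N=p(P)(I-P)$, with $p$ a polynomial of degree at most $t-2$. The function $\varphi(v)=(\tau p(P))(v)/d_v$ is supported in $B_t(i)$, and $(\tau-\sigma)f=\langle\nabla\varphi,\nabla f\rangle$ for every $f$. Since $\|\nabla Nf\|\le\|\nabla f\|$, we get $\|\nabla\varphi\|=\|\tau-\sigma\|_*\le2\|\tau\|_*$. On the support of $\nabla\varphi$ we have $|\nabla F|\le|\omega|$, so

$$(\tau-\sigma)F\le2\|\tau\|_*.\tag{10}$$

*Many steps.* By (1), $Q$ increases Lipschitz constants by a factor of at most $1+\varepsilon/2$. By (8), every 1-Lipschitz $f$ therefore satisfies

$$\sigma f\le\frac{e^{1/8}+2^{-6}}{1-2^{-6}}<\frac65.$$

Kantorovich duality gives a transport plan of cost at most $6/5$ between the positive and negative parts of $\sigma$. Both parts are supported in $B_{t+1}(i)$.

Pairs $(x,y)$ at distance at least three carry mass at most $2/5$, and they satisfy $|F(x)-F(y)|\le A$. Pairs at distance at most two satisfy $|F(x)-F(y)|\le g(x)+g(y)$. Hence

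$$\sigma F\le\frac25A+\sum_v|\sigma(v)|\,g(v)\le\frac25A+\sqrt2\,\|\sigma\|_2.\tag{11}$$

Combining (9), (10) and (11) gives $A/10\le a(j)+2\|\tau\|_*+\sqrt2\|\sigma\|_2$. ∎

*Proof of Theorem 4.* Let $\xi_{ij}=\zeta_{ij}$ on high edges and $\xi_{ij}=u_{ij}$ on low edges. Fix $\omega\in\mathcal H$ with $\|\omega\|\le1$. For $i\in U$ put

$$J_i=\frac1{d_i}\Big(\sum_{j\sim i,\ j\in U}|\omega(i,j)-m(i)|+\sum_{j\sim i,\ j\notin U}|\omega(i,j)|\Big).$$

We claim that $|m(i)|\le4J_i$. If at least a quarter of the neighbors of $i$ lie in $U$, this follows from $\sum_j\omega(i,j)=0$. Otherwise, recall that at least half of the neighbors satisfy $|\omega(i,j)|\ge|m(i)|$. At least a quarter of all neighbors then satisfy this and lie outside $U$, which again proves the claim. It follows that $a(i)\le J_i+|m(i)|\le5J_i$.

Lemma 13 and Cauchy–Schwarz give

$$d_iJ_i^2\le2\sum_{j\sim i}\xi_{ij}^2+200\sum_{j\in U}a(j)^2\le2\sum_{j\sim i}\xi_{ij}^2+\frac{400}D=:d_i\bar J_i^{\,2}.$$

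The numbers $\bar J_i$ do not depend on $\omega$. Applying Lemma 13 again and maximizing over $\omega$, we find on every high edge that

$$u_{ij}\le4\bar J_i+50\bar J_j+\zeta_{ij}.$$

Square, sum over the high edges, and add the low edges. By Lemma 12,

$$b_L\lesssim\sum_{ij\in E}\xi_{ij}^2+\frac nD\lesssim n\Big(\varepsilon+\frac1L+\frac1D\Big)+\sum_{ij\text{ low}}u_{ij}^2.\tag{12}$$

There are at most $nD$ low edges. Lemma 11 with $D=(\sqrt\varepsilon+1/L)^{-1/2}$ now gives (4).

Finally, let $G$ be $d$-regular. If $\kappa\ge0$ everywhere, use (4) with $\varepsilon=0$. Otherwise $\varepsilon\ge1/d$, because integrality gives $\kappa\in\mathbb Z/d$. Take $D=d$ in (12), so that there are no low edges. ∎

*Proof of Corollary 5.* Take a nested sequence of finite-index normal subgroups with trivial intersection. The Cayley graphs of the quotients are regular, and they eventually have the same edge curvatures as the Cayley graph of $\Gamma$. Elek (2007, Proposition 3.4), using Lück's approximation theorem, shows that they satisfy $\inf_L\liminf_kb_L/n_k=\beta$. Apply Theorem 2 and the regular case of Theorem 4, then let $k\to\infty$ and $L\to\infty$. ∎

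## D Proofs of results in Section 4

*Proof of Proposition 6.* Fix $\eta>c$. We use that any set of at least $m^2$ nodes can be split into *blocks* of size $m$ or $m+1$. Below, "bounded" means bounded independently of the member of the family. By condition 1 of Definition 3, the sizes of the pieces and the degrees of $B$ are bounded.

**Overlapping cliques.** Let $m\ge\lceil\eta\rceil+2$ and take an $(\eta,m^2,R)$-coarsening. For every arc $S\to T$, choose a node of $S$ as a guest of $T$, using each node at most $\lceil\eta\rceil$ times. Let $T^+$ consist of $T$ and its guests. Split each $T^+$ into an ordered list of blocks.

Each block has at least $m$ nodes, and each node lies in at most $\lceil\eta\rceil+1\le m$ blocks. By Hall's theorem, the blocks have distinct representatives. Add the representative of each block to the next block in its list, if there is one. Let $G'$ be the union of the cliques on the resulting blocks.

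Edges of $G'$ have $G$-length at most $2R$. Each $T^+$ is connected in $G'$ and has bounded size, and $S^+$ meets $T^+$ whenever $S\to T$. By condition 2, this is a local rewiring.

Every edge of $G'$ lies in at least $m-2$ triangles. All degrees are between $2$ and $(\lceil\eta\rceil+2)(m+1)$. By (2),

$$2+\mathrm{Ric}\ge\frac{4+3(m-2)}{(\eta+3)(m+1)}.$$

Letting $m\to\infty$ and $\eta\downarrow c$ proves the first bound.

**Matched cliques.** The second bound is trivial if $c\ge1/25$. Otherwise let $c<\eta\le1/25$ and $m+1=\lfloor1/(5\eta)\rfloor\ge5$. Take an $(\eta,2(m+1)^2,R)$-coarsening.

For each piece $T$ with in-neighbors $S_1,\dots,S_p$, replace its incoming arcs by the undirected path $T,S_1,\dots,S_p$. Discard duplicate edges. In the resulting graph $B'$, a piece $S$ has degree at most $2\eta|S|+1$.

Split each piece into blocks and arrange its blocks along a path. The number of blocks in $S$ is at least

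$$\frac{|S|}{m+1}\ge4\eta|S|+2\ge2\deg_{B'}(S).$$

We can therefore realize each edge of $B'$ by an edge between blocks in odd positions, using each block at most once. The resulting graph $K$ on the blocks has degree at most three. A cycle of $K$ uses at least two edges between pieces, and consecutive ones are separated by at least two path edges. So $K$ has girth at least six.

Number the nodes within each block. Form $G'$ by making each block a clique and, for adjacent blocks of $K$, joining the nodes with equal numbers in $\{1,\dots,m\}$. Edges of $G'$ have $G$-length at most $2R$. Pieces are connected in $G'$, and each arc of $B$ was replaced by a path of bounded length in $B'$. Hence this is a local rewiring.

All degrees lie between $m-1$ and $m+3$. An edge inside a block lies in at least $m-2$ triangles, so

$$\mathrm{Ric}\ge\frac{4+3(m-2)}{m+3}-2\ge-\frac4{m+3}.$$

Since $K$ has no cycles of length three or four, the only 4-cycles through a matching edge are those through the other $m-1$ edges of the same matching. Thus $|\sharp_\square^i|=|\sharp_\square^j|=m-1$ and $\gamma_{\max}=1$, which gives

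$$\mathrm{Ric}\ge\frac{4+2(m-1)}{m+3}-2=-\frac4{m+3}.$$

In both cases $\mathrm{Ric}\ge-20\eta$. Let $\eta\downarrow c$. ∎

*Proof of Theorem 7.* The lower bounds are Proposition 6. By Lemma 1, every local rewiring satisfies $\limsup_kb_L(G_k')/n_k\ge\beta$ for every $L$. Theorem 2 then gives $2+\kappa^*\le3/(1+\beta)$.

If $\kappa^*>-\varepsilon$ with $0<\varepsilon\le1$, Theorem 4 with $L\to\infty$ gives $\beta\le C\varepsilon^{1/4}$. This proves the last upper bound when $\beta>0$. When $\beta=0$, we use that $\kappa\ge\kappa_0>0$ forces diameter at most $2/\kappa_0$ (Lin et al., 2011). The diameters of a local rewiring diverge, so $\kappa^*\le0$. ∎

*Proof of Corollary 8.* Given $M\le n$, choose a maximal set of centers at pairwise distance greater than $2M$. Assign each node to its nearest center, breaking ties by a fixed order. The pieces are connected, have diameter at most $4M$, and contain a ball of radius $M$, hence at least $M$ nodes. Let $B$ join two pieces when an edge of $G$ does. Conditions 1 and 2 hold with $R=8M+1$.

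By Hakimi (1965), given integers $k_S$, the graph $B$ has an orientation with out-degrees at most $k_S$ if every set of pieces spans at most $\sum k_S$ edges, the sum being over that set.

(i) The graph $B$ is a minor of $G$. Graphs excluding a fixed minor have at most $C_0$ edges per node, for an integer $C_0$ depending only on that minor. We may therefore take $\eta=C_0/M$. Since $M$ is arbitrary, $c=0$.

(ii) Partition both factors as above and use the pieces $S\times T$. If the factors have degree at most $\Delta$, such a piece is adjacent to at most $\Delta(|S|+|T|)\le(2\Delta/M)|S||T|$ others. Again $c=0$.

(iii) We have $\dim Z_L=|E|-o(n)$ for each $L$, so $\beta=d/2-1$. Each piece $S$ contains at least $|S|-1$ edges. A set of pieces therefore spans at most $\sum((d/2-1)|S|+1)$ edges of $B$. We may take $\eta=d/2-1+2/M$, which gives $c\le\beta$.

In each case the conclusions follow from $\beta\le c$ and Theorem 7. ∎
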